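# A Short Convergence Proof for Derivative-Free Bilevel Optimization with Adaptive Lower-Level Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesaroni, Liuzzi and Lucidi proved that their derivative-free bilevel method DFN-LLA reaches Clarke–Jahn stationary points when the lower-level tolerance may vanish. We give a short, self-contained proof of this theorem under the same assumptions. It consists of one telescoping sum and one estimate of a difference quotient. We also shorten the proof of their Goldstein stationarity theorem and divide its constant by four, which is best possible. General upper-level constraints are then treated through an exact penalty.

**Key words.** Bilevel optimization, derivative-free methods, merit function

**MSC codes.** 90C26, 90C30, 90C56

## 1. Introduction

The subject of this note is the bilevel problem

$$
\text{“}\min_{x}\text{”}\ F(x,y)\quad\text{s.t.}\quad H(x,y)\le 0,\quad x\in X,\quad y\in\mathcal R(x)=\arg\min_{z\in\mathcal Z}f(x,z), \tag{1.1}
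$$

where $X=\{x\in\mathbb R^{n_x}: l\le x\le u\}$ is a bounded box, $\mathcal Z\subseteq\mathbb R^{n_y}$, and $H$ has $m$ components. Derivatives of $F$ and $H$ are unavailable, and the lower level can be solved only up to a tolerance $\zeta$.

In [10], direct search is applied to bilevel problems with exact lower-level solutions. In [14] the lower-level error is tied to the stepsize, and [13] studies adaptive precision in single-level pattern search. In [5], a fixed error is shown to give Goldstein stationarity, and [12] carries that analysis over to polytopes.

Cesaroni, Liuzzi and Lucidi [3] combine the linesearch of [7] with an adaptive tolerance. Their main result [3, Theorem 1] concerns Clarke–Jahn stationarity of limit points. Their proof, the only one we know of, has four stages:

1. A contradiction argument over three classes of iterations shows that the tolerances vanish.
2. A case analysis shows that the true objective is eventually monotone, and hence that the accepted steps vanish.
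3. Each failure is traced back to the last success, to show that the tentative steps vanish.
4. Two imported results on projected steps and feasible cones are used to pass to the limit.

We replace the first three stages with one inequality, valid at every iteration. The idea is to follow the *computed* objective instead of the true one. The computed value can rise only when the tolerance is cut. Since the cuts are geometric, a fixed multiple of the tolerance pays for all the rises. In the last stage, nonexpansiveness of the projection makes the imported results unnecessary.

The ingredients have precedents. Adding a power of the stepsize to the objective is a standard device, used for linesearches with exact values in [2] and with stochastic values in [11]. The merit function of [11] contains the true objective, so its decrease requires the error to be dominated by the sufficient decrease term. Ours needs no relation between the two. Adding a measure of accuracy to an inexact value is an idea from inexact restoration; see [1]. Reading stationarity from a rejected step follows [7, 3], and nonexpansiveness already appears in the proof of [3, Theorem 2].

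Section 2 treats bound constraints, with the proof of the main theorem in Section 2.2. Section 3 treats general constraints, and Section 4 concludes.

### 1.1. Contributions

- We prove [3, Theorem 1] in full, without citing any auxiliary result. The proof also bounds the sum of the squared steps and permits much coarser lower-level solves.
- We prove [3, Theorem 2] with a quarter of its stationarity constant, and show that the new constant is sharp.
- We recover the constrained result of [3] for vanishing tolerance. For a positive limiting tolerance, we show that [3, Theorem 3] needs a correction and prove a corrected form.

### 1.2. Assumptions

The following hypotheses are those of [3] and are in force throughout.

**Assumption 1.** There are mappings $y$ and $\tilde y$ with $y(x)\in\mathcal R(x)$ and $\|\tilde y(x,\zeta)-y(x)\|\le\zeta$ for all $x\in X$ and $\zeta>0$.

The true objective is $\bar F(x)=F(x,y(x))$, and the computed objective is $P(x,\zeta)=F(x,\tilde y(x,\zeta))$.

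**Assumption 2.** The function $F$ is $L_F$-Lipschitz in $y$, the function $\bar F$ is $L_{\bar F}$-Lipschitz, and $\bar F\ge F_{low}>-\infty$ on $X$.

The lower level enters the analysis only through the resulting bound

$$
|P(x,\zeta)-\bar F(x)|\le L_F\zeta\qquad(x\in X,\ \zeta>0). \tag{1.2}
$$

### 1.3. Notations and definitions

Norms are Euclidean, and $B_r(x)$ is the closed ball with center $x$ and radius $r$. The projection onto $X$ is $[x]=\max\{l,\min\{u,x\}\}$. It satisfies $\|[x]-[x']\|\le\|x-x'\|$.

**Definition 1.** The *Clarke–Jahn derivative* of a Lipschitz function $\varphi$ is

$$
\varphi^\circ(\bar x,d)=\limsup_{\substack{x\to\bar x,\ t\downarrow0\\ x\in X,\ x+td\in X}}\frac{\varphi(x+td)-\varphi(x)}{t}.
$$

Dropping the restrictions to $X$ gives the *Clarke derivative* $\varphi^{Cl}(\bar x,d)$. We set $\partial\varphi(\bar x)=\{\xi:\xi^\top d\le\varphi^{Cl}(\bar x,d)\text{ for all }d\}$.

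**Definition 2.** Unit vectors $\{d_k\}_{k\in K}$ are *dense* if the closure of $\{d_k:k\in K\}$ is the unit sphere.

For $n_x\ge2$ the sphere has no isolated points, so every unit vector is then the limit of a subsequence. This can fail for $n_x=1$, a case covered in Remark 1.

## 2. The Upper Level with Bound Constraints

Without $H$, and with the selection $y(x)$, problem (1.1) becomes

$$
\min_{x\in X}\bar F(x).
$$

The cone of feasible directions at $x\in X$ is

$$
D(x)=\{d:\ d_i\ge0\text{ if }x_i=l_i,\ \ d_i\le0\text{ if }x_i=u_i\}.
$$

**Definition 3.** A point $\bar x\in X$ is *Clarke–Jahn stationary* if $\bar F^\circ(\bar x,d)\ge0$ for all $d\in D(\bar x)$. It is *$(r,\epsilon)$-Goldstein stationary* if there are $\tilde x\in B_r(\bar x)\cap X$ and $\xi\in\partial\bar F(\tilde x)$ with $\xi^\top d\ge-\epsilon$ for all unit $d\in D(\tilde x)$.

### 2.1. The linesearch method

At iteration $k$, call a step $\alpha>0$ *accepted* along $p$ if

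$$
P([x_k+\alpha p],\zeta_k)\le P(x_k,\zeta_k)-\gamma\alpha^2,
$$

and *rejected* otherwise. In these terms, the method of [3] reads as follows.

> **Algorithm DFN-LLA.** Fix $\theta,\sigma,\delta\in(0,1)$, $\gamma>0$, $\bar\zeta\ge0$ and unit vectors $d_k$. Put $\alpha_{\min}=(\sigma\bar\zeta)^{1/3}$. Choose $x_0\in X$, a positive $\zeta_0\ge\bar\zeta$, and $\tilde\alpha_0\ge\zeta_0^{1/3}$.
>
> For $k=0,1,\dots$, test $\tilde\alpha_k$ along $d_k$ and, if it is rejected, along $-d_k$.
>
> **Success** (it is accepted along $\tilde d_k\in\{d_k,-d_k\}$). Test $\tilde\alpha_k/\delta,\tilde\alpha_k/\delta^2,\dots$ along $\tilde d_k$ until the first rejection, and let $\alpha_k$ be the last accepted step. Set $\tilde\alpha_{k+1}=\alpha_k$ and $\zeta_{k+1}=\zeta_k$. Take any $x_{k+1}\in X$ with $P(x_{k+1},\zeta_k)\le P([x_k+\alpha_k\tilde d_k],\zeta_k)$.
>
> **Failure** (it is rejected along both). Set $\alpha_k=0$, $x_{k+1}=x_k$ and $\tilde\alpha_{k+1}=\max\{\alpha_{\min},\theta\tilde\alpha_k\}$. If $\tilde\alpha_{k+1}^3<\zeta_k$, set $\zeta_{k+1}=\max\{\bar\zeta,\min\{\theta\zeta_k,\tilde\alpha_{k+1}^3\}\}$. Otherwise set $\zeta_{k+1}=\zeta_k$.

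By (1.2), $P(\cdot,\zeta_k)$ is bounded below on $X$. Hence all long enough steps are rejected, and each iteration terminates. All $\zeta_k$ and $\tilde\alpha_k$ are positive, with $\zeta_k\ge\bar\zeta$ and $\tilde\alpha_k\ge\alpha_{\min}$. Moreover,

$$
\zeta_k\le\max\{\bar\zeta,\tilde\alpha_k^3\}\qquad\text{for all }k. \tag{2.1}
$$

Indeed, the initialization and each failure enforce (2.1), while a success keeps the tolerance and does not shorten the step.

Finally, if $\eta$ is rejected along $p$ at iteration $k$, then (1.2) gives

$$
\bar F([x_k+\eta p])-\bar F(x_k)>-\gamma\eta^2-2L_F\zeta_k. \tag{2.2}
$$

### 2.2. Convergence in the exact case ($\bar\zeta=0$)

We first show that the steps vanish.

**Proposition 1.** *Let $\zeta_0>\bar\zeta=0$. Put $c=2L_F/(1-\theta)$ and*

$$
\Phi_k=P(x_k,\zeta_k)+c\,\zeta_k+\gamma\tilde\alpha_k^2 .
$$

*Then $\gamma(1-\theta^2)\sum_{k\ge0}\tilde\alpha_k^2\le\Phi_0-F_{low}$. In particular, $\tilde\alpha_k\to0$.*

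**Proof.** Since $c\ge L_F$, (1.2) gives $\Phi_k\ge F_{low}$. It therefore suffices to prove, and then sum over $k$, the inequality

$$
\Phi_{k+1}\le\Phi_k-\gamma(1-\theta^2)\tilde\alpha_k^2. \tag{2.3}
$$

At a success, $\zeta_{k+1}=\zeta_k$ and $P(x_{k+1},\zeta_k)+\gamma\tilde\alpha_{k+1}^2\le P(x_k,\zeta_k)$. Hence $\Phi_{k+1}\le\Phi_k-\gamma\tilde\alpha_k^2$.

At a failure, $x_{k+1}=x_k$ and the last term of $\Phi_k$ drops by $\gamma(1-\theta^2)\tilde\alpha_k^2$. The sum of the other two terms does not increase: either $\zeta_{k+1}=\zeta_k$, or $\zeta_{k+1}\le\theta\zeta_k$ and, by (1.2),

$$
P(x_k,\zeta_{k+1})-P(x_k,\zeta_k)\le2L_F\zeta_k\le c\,(\zeta_k-\zeta_{k+1}).\qquad\Box
$$

The main theorem now follows from one rejected step per iteration.

**Theorem 1** ([3, Theorem 1]). *Let $\zeta_0>\bar\zeta=0$, and let $x_k\to\bar x$ along an infinite index set $K$. If $\{d_k\}_{k\in K}$ is dense, then $\bar x$ is Clarke–Jahn stationary.*

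**Proof.** Every iteration rejects a step $\eta_k$ along $d_k$: it is $\tilde\alpha_k$ if the first test fails, and $\tilde\alpha_{k+1}/\delta$ otherwise. Proposition 1 gives $\eta_k\to0$. Since $\eta_k\ge\tilde\alpha_k$, (2.1) gives $\zeta_k\le\eta_k^3$.

By positive homogeneity it suffices to consider a unit vector $d\in D(\bar x)$. Pass to a subsequence of $K$ along which $d_k\to d$ (for $n_x=1$, see Remark 1). Each coordinate that $d$ moves is moved toward a bound that is inactive at $\bar x$. Hence $x_k+\eta_kd\in X$ for large $k$. This point is then its own projection, so it lies within $\eta_k\|d_k-d\|$ of $[x_k+\eta_kd_k]$. By (2.2),

$$
\frac{\bar F(x_k+\eta_kd)-\bar F(x_k)}{\eta_k}>-\gamma\eta_k-2L_F\eta_k^2-L_{\bar F}\|d_k-d\| .
$$

The right-hand side tends to zero, so $\bar F^\circ(\bar x,d)\ge0$. $\Box$

**Remark 1** (one variable). The proof in [3] also extracts a subsequence with $d_k\to d$. For $n_x=1$ none need exist, but the conclusion still holds. In that situation $d_k=-d$ for all large $k\in K$.

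If the first test fails for infinitely many such $k$, then $d$ itself is searched at those iterations. The proof above applies with $-d_k$ in place of $d_k$.

Otherwise, put $z_k=[x_k-\tilde\alpha_kd]$. For large $k\in K$, (1.2) and (2.1) give

$$
\bar F(x_k)-\bar F(z_k)\ge\gamma\tilde\alpha_k^2-2L_F\tilde\alpha_k^3>0 .
$$

Since $x_k=z_k+t_kd$ with $0<t_k\le\tilde\alpha_k$, the difference quotients at $z_k$ show that $\bar F^\circ(\bar x,d)\ge0$.

**Remark 2** (coarser solves). Proposition 1 does not use (2.1). Suppose that the exponent $3$ in the algorithm is replaced by any $q>1$. The only change in the final estimate is that $2L_F\eta_k^2$ becomes $2L_F\eta_k^{q-1}$. Thus Theorem 1 persists whenever every unit vector is a limit point of $\{d_k\}_{k\in K}$. The monotonicity argument of [3] needs $2L_F\alpha^q\le\gamma\alpha^2$ for small $\alpha$, so it does not reach $q<2$.

### 2.3. Convergence in the inexact case ($\bar\zeta>0$)

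From here on we use the following standard facts about Lipschitz functions [4, Sections 2.1, 2.3 and 2.4].

- **(C1)** If $\varphi$ is $M$-Lipschitz, then $\partial\varphi(x)$ is a nonempty compact convex subset of $B_M(0)$ with support function $\varphi^{Cl}(x,\cdot)$. The function $\varphi^{Cl}$ is upper semicontinuous.
- **(C2)** For real $t$, $\partial(\varphi+t\psi)(x)\subseteq\partial\varphi(x)+t\,\partial\psi(x)$. The subdifferential of a finite maximum lies in the convex hull of the subdifferentials of the functions attaining it.
- **(C3)** If $x$ is a local minimizer of $\varphi$ on $X$, then some $\xi\in\partial\varphi(x)$ satisfies $\xi^\top d\ge0$ for all $d\in D(x)$.

We follow the plan of [5, Theorem 3.1], as do [3, 12]. Where those papers add a quadratic to $\bar F$, we add a distance, as in the finite-dimensional proof [9] of Ekeland's principle [6].

**Theorem 2.** *Let $\bar\zeta>0$ and let $\{d_k\}$ be dense. Then $x_k$ is eventually equal to a point $\bar x$ that is $(\alpha_{\min},\epsilon)$-Goldstein stationary, with*

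$$
\epsilon=\gamma\alpha_{\min}+\frac{2L_F\bar\zeta}{\alpha_{\min}} .
$$

**Proof.** Each change of the tolerance either multiplies it by at most $\theta$ or sets it to $\bar\zeta$ for good. So it changes only finitely often. Afterwards, each success lowers the computed objective by at least $\gamma\alpha_{\min}^2$, so successes are also finite in number. For all large $k$, therefore, the iteration fails, $x_k=\bar x$, $\tilde\alpha_k=\alpha_{\min}$ and, by (2.1), $\zeta_k=\bar\zeta$.

The directions $\pm d_k$ of these iterations are dense in the sphere, also when $n_x=1$. Put $G(x)=\bar F(x)+\epsilon\|x-\bar x\|$. By (2.2) and continuity,

$$
G(x)\ge G(\bar x)\qquad\text{for all }x\in X\text{ with }\|x-\bar x\|=\alpha_{\min}.
$$

Hence $G$ has a minimizer $\tilde x$ on $X\cap B_{\alpha_{\min}}(\bar x)$ with $\|\tilde x-\bar x\|<\alpha_{\min}$. This point is a local minimizer on $X$. By (C1)–(C3), there are $\xi\in\partial\bar F(\tilde x)$ and $w\in B_\epsilon(0)$ with $(\xi+w)^\top d\ge0$ for all $d\in D(\tilde x)$. For unit $d$ this gives $\xi^\top d\ge-\epsilon$. $\Box$

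Theorem 2 implies [3, Theorem 2], whose constant is $4\epsilon$.

**Remark 3** (sharpness). Fix the parameters and any $a\in(0,\epsilon)$. Choose $b>\alpha_{\min}$ with $ab<\epsilon\alpha_{\min}$. Take

$$
X=[-b,b],\quad x_0=0,\quad F(x,y)=-ax+L_Fy,\quad f(x,z)=z^2,\quad\mathcal Z=\mathbb R .
$$

Let $\tilde y(0,\zeta)=-\zeta$, and $\tilde y(x,\zeta)=\zeta$ for $x\ne0$. For $x\in X\setminus\{0\}$ and $\zeta\ge\bar\zeta$,

$$
P(x,\zeta)-P(0,\zeta)\ge2L_F\bar\zeta-ab>-\gamma\alpha_{\min}^2 .
$$

Thus every iteration fails and $\bar x=0$. Since $\bar F(x)=-ax$, this point is not $(\alpha_{\min},\epsilon')$-Goldstein stationary for any $\epsilon'<a$.

## 3. The Upper Level with General Inequality Constraints

We now restore the constraints $\bar H(x):=H(x,y(x))\le0$, under the additional hypotheses of [3]. Write $I(x)=\{i:\bar H_i(x)\ge0\}$ and $C=X\setminus\operatorname{int}\{x:\bar H(x)\le0\}$.

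**Assumption 3.** Each $H_i$ is $L_H$-Lipschitz in $y$, and each $\bar H_i$ is Lipschitz.

**Assumption 4.** For each $x\in C$, some $d\in D(x)$ satisfies $\xi^\top d<0$ for all $\xi\in\partial\bar H_i(x)$ and all $i\in I(x)$.

**Definition 4.** A feasible $x$ is an *$\epsilon$-KKT point* if there are $\lambda_i\ge0$ with $\lambda_i\bar H_i(x)=0$, and $\xi\in\partial\bar F(x)+\sum_i\lambda_i\partial\bar H_i(x)$, such that $\xi^\top d\ge-\epsilon$ for all unit $d\in D(x)$.

A $0$-KKT point is Clarke–KKT stationary in the sense of [3]. For $\rho>0$ put

$$
h=\max\{0,\bar H_1,\dots,\bar H_m\},\qquad Q_\rho=\bar F+h/\rho .
$$

Let $R_\rho(x,\zeta)$ be the expression for $Q_\rho(x)$ with $\tilde y(x,\zeta)$ in place of $y(x)$. The function $Q_\rho$ is Lipschitz and bounded below on $X$. Also $|R_\rho(x,\zeta)-Q_\rho(x)|\le L\zeta$, where $L=L_F+L_H/\rho$. Section 2 therefore applies to the algorithm run on $R_\rho$.

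To return to the constrained problem we use the usual exact penalty argument (compare [8] and [7, Section 3]).

**Proposition 2.** *There is $\kappa>0$, depending only on $X$ and $\bar H$, with the following property. Let $\epsilon\ge0$ and $\rho(L_{\bar F}+\epsilon)<\kappa$. If $x\in X$ and some $\xi\in\partial Q_\rho(x)$ satisfies $\xi^\top d\ge-\epsilon$ for all unit $d\in D(x)$, then $x$ is an $\epsilon$-KKT point.*

**Proof.** Let $z\in C$, so that $I(z)\neq\emptyset$. Assumption 4 and (C1) give a unit $d_z\in D(z)$ and $\kappa_z>0$ such that $\bar H_i^{Cl}(x,d_z)<-\kappa_z$ for $i\in I(z)$ and $x$ near $z$. For $x\in X$ near $z$ we also have $I(x)\subseteq I(z)$ and $d_z\in D(x)$. Cover the compact set $C$ by finitely many such neighborhoods, and let $\kappa$ be the least of their constants $\kappa_z$ (take $\kappa=1$ if $C$ is empty).

Now let $x$ and $\xi$ be as in the statement. By (C2), $\xi\in\partial\bar F(x)+\sum_i\lambda_i\partial\bar H_i(x)$, where $\lambda_i\ge0$ and $\lambda_i=0$ unless $\bar H_i(x)=h(x)$. If $h(x)>0$, then $x\in C$ and $\sum_i\lambda_i=1/\rho$. One of the directions $d_z$ then gives

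$$
-\epsilon\le\xi^\top d_z\le L_{\bar F}-\kappa/\rho,
$$

a contradiction. So $h(x)=0$, which gives both feasibility and complementarity. $\Box$

**Theorem 3.** *Run DFN-LLA on $R_\rho$.*

*(i) Under the hypotheses of Theorem 1, if $\rho L_{\bar F}<\kappa$, then $\bar x$ is a $0$-KKT point.*

*(ii) Under the hypotheses of Theorem 2, put $\epsilon=\gamma\alpha_{\min}+2L\bar\zeta/\alpha_{\min}$. If $\rho(L_{\bar F}+\epsilon)<\kappa$, then the final iterate lies within $\alpha_{\min}$ of an $\epsilon$-KKT point.*

**Proof.** In case (i), Theorem 1 and (C1) give $\max\{\xi^\top d:\xi\in\partial Q_\rho(\bar x)\}\ge0$ for every $d\in D(\bar x)\cap B_1(0)$. Both sets are compact and convex, so the minimax theorem provides a single $\xi$ that works for all such $d$. Apply Proposition 2 with $\epsilon=0$. In case (ii), apply Proposition 2 at the point $\tilde x$ supplied by Theorem 2. $\Box$

Part (i) is the constrained result of [3] for $\bar\zeta=0$. The condition in (ii) holds for all small $\rho$ provided that $2L_H\bar\zeta/\alpha_{\min}<\kappa$. For fixed $\sigma$, this is true when $\bar\zeta$ is small.

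**Remark 4.** The statement of [3, Theorem 3] places no restriction on $\bar\zeta$, and its stationarity notion requires the final iterate to be feasible. It does not hold in that form. Let $0<\bar\zeta\le1$ and take

$$
X=[-1,1],\quad x_0=1,\quad F\equiv0,\quad H(x,y)=\bar\zeta x+y,
$$

with $f(x,z)=z^2$, $\mathcal Z=\mathbb R$ and $\tilde y(x,\zeta)=-\zeta$. Assumptions 1–4 hold, the last with $d=-1$. For every $\rho$ and every $\zeta\ge\bar\zeta$, the function $R_\rho(\cdot,\zeta)$ vanishes on $X$, so the algorithm never leaves $x_0$. The feasible set is $[-1,0]$, at distance $1>\alpha_{\min}$ from $x_0$.

## 4. Conclusions

The main convergence theorem for DFN-LLA rests on two independent facts. Geometric cuts of the tolerance give the descent inequality (2.3), and hence vanishing steps. A tolerance of smaller order than the step then turns rejected trials into Clarke–Jahn stationarity. Keeping these facts apart removes any need to study the monotonicity of the true objective. When the tolerance has a positive floor, a distance penalty gives the sharp Goldstein constant.
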